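\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\Geom}{\mathbf{Geom}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Unordered Entries of Random Contingency Tables]{Unordered Entries of Random Contingency Tables with Uniform Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C=C(n)$ be a positive integer and let $X$ be a uniformly random $n\times n$ non-negative integer matrix with every row and column sum equal to $Cn$. We ask whether the entries of $X$, with their positions erased, can be told apart from those of a uniformly random matrix in which only the total $Cn^2$ is prescribed. If $C\le n^{-K}(n/\sqrt e)^n$, where $K$ is an absolute constant, the total variation distance between the two multisets tends to $2\Phi(1)-1=0.6826\ldots$, whatever $C$ is. If $C\ge(n/\sqrt e)^n$, it tends to $1$. In the first range, the $o(n^2)$ largest entries of $X$ are close in total variation to those of an i.i.d.\ geometric matrix. For fixed $C$ we also obtain a central limit theorem for statistics such as the number of zeros.
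\end{abstract}

\maketitle

\section{Introduction.}
A contingency table is a non-negative integer matrix with prescribed row and column sums, which are called its margins. For positive integers $n$ and $C$, let
\[
\mathscr M(Cn,n)=\Big\{(x_{ij})\in\mathbb Z_{\ge0}^{n\times n}:\ \sum_k x_{ik}=\sum_k x_{kj}=Cn\ \text{ for all } i,j\Big\}.
\]
A uniform sample $X$ from this set is the \textit{random contingency table with uniform margin}. For fixed $C$, Wu \cite{Wu} studied the moments, the largest entry and the singular values of $X$ by comparing it with a matrix of independent geometric variables.

Suppose now that all $n^2$ entries of $X$ are written on slips of paper and shuffled. \textit{Can one still tell that the rows and columns were constrained?} The total $Cn^2$ remains visible, so the fair comparison is with a matrix in which only the total is prescribed. We answer this question for all $C$ outside a window of polynomial multiplicative width.

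\subsection{Notations.}
\begin{enumerate}
\item Put $N=n^2$ and $v=C(1+C)$. A \textit{cell} is an element $c=(i,j)$ of $[n]^2$. The multiset of entries of an array $a$ is $\langle a\rangle$.
\item All estimates are for large $n$. The constants in $O(\cdot)$ and $\ll$ do not depend on $n$ or $C$, and $\tO(\cdot)$ also hides a fixed power of $\log n$. The letter $\eta$ denotes a positive constant that may change from line to line. We write $o_P(1)$ for a quantity tending to $0$ in probability.
\item $\zeta\sim\Geom(C)$ means $\Prob(\zeta=x)=C^x/(1+C)^{x+1}$ for $x\ge0$. Its mean is $C$ and its variance is $v$.
\item $\|\cdot,\cdot\|_{TV}$ is the total variation distance between the laws of two random variables, and $\Phi$ is the standard normal distribution function.
\item On $\T=\mathbb R/2\pi\mathbb Z$, $\|t\|$ is the distance to $0$, and $\diam$ of a vector is the largest distance between two of its coordinates. Integrals over tori use Haar probability measure.
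\end{enumerate}

\subsection{Setup and Statements of the Main Results.}
We consider three random $n\times n$ matrices. The table $X$ is uniform on $\mathscr M(Cn,n)$. The matrix $B$ is uniform among non-negative integer matrices with total $CN$. The matrix $Y$ has i.i.d.\ $\Geom(C)$ entries. The integer $C\ge1$ may depend on $n$. Let
\[
C_*=\Big(\frac n{\sqrt e}\Big)^n,\qquad W(a)=\frac1{2nv}\sum_c\big((a_c-C)^2-v\big),
\]
and let $L$ be the density of the law of $\langle X\rangle$ with respect to the law of $\langle B\rangle$.

\begin{Th}[Unordered Entries]\label{main}
There is an absolute constant $K>0$ with the following properties.
\begin{enumerate}
\item If $C\le n^{-K}C_*$, then
\[
\|\langle X\rangle,\langle B\rangle\|_{TV}\to2\Phi(1)-1=0.6826\ldots
\]
More precisely, $L(\langle B\rangle)=e^{-2W(B)-2}+o_P(1)$, with $W(B)\Longrightarrow\mathcal N(0,1)$ and $W(X)\Longrightarrow\mathcal N(-2,1)$. The two multisets are mutually contiguous: a sequence of events has probability tending to $0$ for one if and only if it does for the other.
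\item If $C\ge C_*$, then with probability tending to $1$ no rearrangement of $B$ lies in $\mathscr M(Cn,n)$. Hence $\|\langle X\rangle,\langle B\rangle\|_{TV}\to1$.
\end{enumerate}
\end{Th}

In the first range, the margins therefore leave a single trace: they lower the empirical variance by two of its standard deviations. An asymptotically optimal test guesses $X$ when $W<-1$. By contiguity, the entries of $B$ can be rearranged to have equal row and column sums with probability tending to $1$. So $C_*$ is also, up to a factor $n^K$, the threshold for such a rearrangement to exist.

Next, we describe the fluctuations of sums over all entries. Let $\gamma_C=(1+2C)/\sqrt v$ and
\[
h_1(x)=\frac{x-C}{\sqrt v},\qquad h_2(x)=\tfrac12\big(h_1(x)^2-\gamma_Ch_1(x)-1\big).
\]
These are the orthonormal polynomials of degrees $1$ and $2$ for $\Geom(C)$.

\begin{Th}[Entry Statistics]\label{clt}
Fix $C\ge1$ and $f:\mathbb Z_{\ge0}\to\mathbb R$ with $\E f(\zeta)^4<\infty$. Put $f_j=\E[f(\zeta)h_j(\zeta)]$. Then
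\[
\frac1n\sum_{i,j}\big(f(X_{ij})-\E f(\zeta)\big)\Longrightarrow\mathcal N\big(-2f_2,\ \Var f(\zeta)-f_1^2\big).
\]
\end{Th}

For example, the number $Z$ of zeros in $X$ satisfies
\[
\frac1n\Big(Z-\frac{n^2}{1+C}\Big)\Longrightarrow\mathcal N\Big(-\frac{2C}{(1+C)^2},\ \frac{C^2}{(1+C)^3}\Big).
\]
Rare values, in contrast, feel neither the margins nor the total. For $A\subseteq\mathbb Z_{\ge0}$, let $a^A$ be the multiset of those entries of $a$ that lie in $A$.

\begin{Th}[Largest Entries]\label{max}
Suppose $C\le n^{-K}C_*$. If $A=A_n$ satisfies $\Prob(\zeta\in A)\to0$, then $\|X^A,Y^A\|_{TV}\to0$. If $k=o(n^2)$, the total variation distance between the $k$ largest entries of $X$ and those of $Y$ tends to $0$. In particular,
\[
\sup_{x\in\mathbb Z_{\ge0}}\Big|\Prob\Big(\max_{i,j}X_{ij}\le x\Big)-\exp\Big(-n^2\Big(\frac C{1+C}\Big)^{x+1}\Big)\Big|\to0.
\]
\end{Th}

\begin{Rem}
For fixed $C$ the condition $k=o(n^2)$ is sharp. If $k\ge\varepsilon n^2$, then with high probability the $k$ largest entries determine the number of entries above some large fixed level. By Theorem \ref{clt}, this number has a smaller limiting variance for $X$ than for $Y$.
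\end{Rem}

\subsection{Comparison with known literature and open problems.}
The usual way to study $X$ is to transfer rare events from $Y$, at a cost of $e^{O(n\log n)}$. This idea is due to Barvinok \cite{Bar10} and to Chatterjee, Diaconis and Sly \cite{CDS}. It was developed by Dittmer, Lyu and Pak \cite{DLP}, and for general base measures by Lyu and Mukherjee \cite{LM}. It gives marginal laws and laws of large numbers, but the cost is too high to identify the fluctuations in Theorem \ref{clt}. Theorem \ref{main} removes the cost for events that ignore positions, provided $Y$ is replaced by $B$.

For fixed $C\ge2$, Wu \cite[Theorem 1.5]{Wu} bounded the maximum entry by $(2+\varepsilon)\log n/\log(1+1/C)$ with high probability, following an analogous bound in \cite{CDS}. Theorem \ref{max} gives its law. Diaconis and Simper \cite{DS} proved a Poisson limit for the number of zeros under the Fisher--Yates distribution, which is a different model. We have not found the question of Theorem \ref{main} in the literature.

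Our Fourier analysis follows the pattern of Canfield and McKay \cite{CM} and Barvinok and Hartigan \cite{BH}, but here the integrand is a permanent. We control it with Barvinok's zero-free region \cite{Bar17} and a pairing argument related to inequalities of Roos \cite{Roos}. Lemma \ref{cond} uses the classical inversion method for conditional limit theorems, as in Holst \cite{Holst}. The passage from a likelihood ratio to contiguity is Le Cam's; see Janson \cite{Janson} for its use in combinatorics. The threshold $C_*$ is analogous to the one in random number partitioning, established by Borgs, Chayes and Pittel \cite{BCP}.

We do not locate the transition inside the window $n^{-K}C_*<C<C_*$. We also leave open the case of non-uniform margins, and whether Theorem \ref{max} persists for $C\ge C_*$.

\section{Rearrangements of a Fixed Array.}
Let $a$ be an $n\times n$ integer array whose entries have mean $\mu$, variance $\sigma^2>0$ and skewness $\gamma=N^{-1}\sum_c(a_c-\mu)^3/\sigma^3$. Put $\psi_a(t)=N^{-1}\sum_ce^{\ii ta_c}$. Let $\tau$ be a uniform permutation of the cells. For $\omega=(\theta,\varphi)\in\T^{2n}$, define
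\[
t_{ij}=\theta_i+\varphi_j,\qquad F_a(\omega)=\E\exp\Big(\ii\sum_ct_ca_{\tau(c)}\Big).
\]
If $\mu=0$, then $\int F_a$ is the probability that all row and column sums of $a\circ\tau$ vanish. Adding a constant to all $\theta_i$, or to all $\varphi_j$, changes neither $|F_a|$ nor, when $\mu=0$, $F_a$ itself. In the integrals below we may therefore set one $\theta_i$ and one $\varphi_j$ equal to $0$. Let
\[
\Omega_n(r)=\{\omega:\diam\theta\le r,\ \diam\varphi\le r\},\qquad\Pi_n(\sigma)=n(2\pi n\sigma^2)^{-(n-1)}.
\]
The set $\Omega_n(r)$ has measure at most $r^{2n-2}$, and it is the whole torus if $r\ge\pi$.

\begin{Def}
The array $a$ is \textit{regular} if $|a_c-\mu|\le\sigma\log^2n$ for all $c$, and $|\psi_a(t)|\le1-\log^{-5}n$ whenever $\sigma\|t\|\ge\log^{-2}n$.
\end{Def}

A regular array has $2\sigma\log^2n\ge1$, since it has two different integer entries. Deleting $M=O(n^{1.99})$ of its entries changes $\psi_a$ by $O(M/N)$ and multiplies the variance by $1+\tO(M/N)$. The goal of this section is the following estimate.

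\begin{Prop}\label{central}
Let $a$ be regular and $1\le\sigma r\le n^{15}$. Then $\int_{\Omega_n(r)}|F_a|\ll\Pi_n(\sigma)$. If also $\mu=0$, then
\[
\int_{\Omega_n(r)}F_a=\Pi_n(\sigma)\big(e^{-1-\gamma^2/6}+O(n^{-1/4})\big).
\]
\end{Prop}

First recall a result on permanents.

\begin{Th}[{\cite[Theorem 1.3]{Bar17}}]\label{zerofree}
A complex square matrix whose entries all lie within $1/2$ of $1$ has non-zero permanent.
\end{Th}

\begin{Lemma}\label{cumulant}
Let $M\ge4$ and $s,b\in\mathbb R^M$, with $\sum s_c=\sum b_c=0$ and $\sum b_c^2=M$. Put $S_j=\sum s_c^j$, $\gamma=M^{-1}\sum b_c^3$ and $\beta=M^{-1}\sum b_c^4$. Suppose $\Delta:=\max|s_c|\max|b_c|\le1/6$. Let $T=\sum s_cb_{\tau(c)}$ for a uniform permutation $\tau$. Then
\[
\E e^{\ii T}=\exp\Big(-\frac{S_2}2-\frac{\ii\gamma S_3}6+V+O(\Delta^2+M\Delta^5)\Big),
\]
where
\[
V=\frac{\beta-3}{24}\Big(S_4-\frac{3S_2^2}M\Big)-\frac{S_2^2}{4M}=O(M\Delta^4).
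\]
\end{Lemma}

\begin{proof}
The function $\E e^{wT}$ equals $\operatorname{per}(e^{ws_cb_{c'}})/M!$. By Theorem \ref{zerofree} it has no zero on $|w|\le1/(3\Delta)$, where its modulus is at most $e^{M/3}$. The Borel--Carath\'eodory inequality for its logarithm shows that the cumulants of $T$ satisfy $|\kappa_j|/j!\le M(3\Delta)^j$. Those of order at least $5$ thus contribute $O(M\Delta^5)$.

Write $(M)_j$ for the falling factorial. Grouping terms by their pattern of equal indices gives $\kappa_1=0$, $\kappa_2=MS_2/(M-1)$, $\kappa_3=M^3\gamma S_3/(M)_3$ and
\begin{align*}
\E T^4={}&\beta S_4+\frac{4\beta MS_4+3(S_2^2-S_4)(M^2-\beta M)}{(M)_2}\\
&+\frac{6(S_2^2-2S_4)(M^2-2\beta M)}{(M)_3}+\frac{9(S_2^2-2S_4)(M^2-2\beta M)}{(M)_4}.
\end{align*}
Hence $\kappa_2=S_2+O(\Delta^2)$, $\kappa_3=\gamma S_3+O(\Delta^3)$ and $\kappa_4=\E T^4-3\kappa_2^2=24V+O(\Delta^4)$.
\end{proof}

For a set $G$ of cells and a collection $a'$ of $|G|$ entries of $a$, let $F^G_{a'}(\omega)$ be the mean of $\exp(\ii\sum_{c\in G}t_ca'_c)$ over all placements of $a'$ in $G$. It equals $1$ when $G$ is empty.

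\begin{Lemma}\label{swap}
Let $a$ be regular, $0<\lambda\le n^{-0.4}$ and $M\le n^{1.99}$. Suppose there are $M$ disjoint pairs of cells $c,c'$ outside $G$ with $\sigma\|t_c-t_{c'}\|\ge\lambda$. Then
\[
|F_a(\omega)|\le e^{-M\lambda^2/16}\max_{a'}|F^G_{a'}(\omega)|.
\]
\end{Lemma}

\begin{proof}
Condition on $\tau$ outside $G$, except for the order within each pair. These orders and the placement in $G$ are independent and uniform. Therefore
\[
|F_a(\omega)|\le\max_{a'}|F^G_{a'}(\omega)|\cdot\E\prod_{\text{pairs}}\Big|\cos\frac{(t_c-t_{c'})(a_{\tau(c)}-a_{\tau(c')})}2\Big|.
\]
Expose the pairs one at a time. Let $u=\|t_c-t_{c'}\|$ for the next pair. Let $\tilde a$ be the entries not yet used, whose variance is at least $\sigma^2/2$. Consider the average of $\sin^2(u(x-x')/2)$ over all $x,x'$ in $\tilde a$.

If $\sigma u\le\log^{-2}n$, the arguments lie in $[-1,1]$, where $\sin^2y\ge y^2/2$. The average is then at least $\sigma^2u^2/8\ge\lambda^2/8$. Otherwise, the average is $(1-|\psi_{\tilde a}(u)|^2)/2\ge\frac14\log^{-5}n\ge\lambda^2/8$.

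Excluding the terms that use the same entry twice only increases the average. Since $|\cos y|\le1-\frac12\sin^2y$, the next factor has conditional mean at most $1-\lambda^2/16$.
\end{proof}

We also use the Gaussian integral, with $\theta_m=0$ and $\bar\theta$ the mean of $\theta_1,\dots,\theta_m$:
\begin{equation}\label{gauss}
\int_{\mathbb R^{m-1}}\exp\Big(-\frac s2\sum_{i=1}^m(\theta_i-\bar\theta)^2\Big)\frac{d\theta}{(2\pi)^{m-1}}=\sqrt m\,(2\pi s)^{-(m-1)/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{central}]
Put $\rho=n^{-0.49}/\sigma$ and $R=n^{-0.47}/\sigma$. Both tend to $0$.

\textit{Step 1: the region $\Omega_n(R)$.} Set $\theta_n=\varphi_n=0$ and regard the angles as small real numbers. Let $x=\sigma\sqrt n(\theta-\bar\theta)$, $y=\sigma\sqrt n(\varphi-\bar\varphi)$ and $M_j(x)=n^{-1}\sum x_i^j$. Apply Lemma \ref{cumulant} with $s_{ij}=(x_i+y_j)/\sqrt n$ and $b=(a-\mu)/\sigma$, so that $\Delta=\tO(n^{-0.47})$. We have
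\begin{gather*}
S_2=|x|^2+|y|^2,\qquad S_3=\sqrt n\,\big(M_3(x)+M_3(y)\big),\\
V=\frac{\beta-3}{24}\sum_{w\in\{x,y\}}\big(M_4(w)-3M_2(w)^2\big)-\frac14\big(M_2(x)+M_2(y)\big)^2.
\end{gather*}
If $\mu=0$, then by \eqref{gauss},
\begin{equation}\label{major}
\int_{\Omega_n(R)}F_a=\Pi_n(\sigma)\,\E\big[\mathbf 1_{\mathcal A}\,e^{V-\ii\gamma S_3/6+O(n^{-1/4})}\big].
\end{equation}
Here $x=\xi-\bar\xi$ for a standard Gaussian vector $\xi\in\mathbb R^n$, $y$ is an independent copy of $x$, and $\mathcal A$ is the event that both have range at most $n^{0.03}$. For any $\mu$, the same formula without the term in $S_3$ gives the integral of $|F_a|$. Note that $\Prob(\mathcal A^c)\ll\exp(-\eta n^{0.06})$, and that $V=\tO(n^{0.12})$ on $\mathcal A$.

The mean $\bar\xi$ is independent of $(x,y)$, and $|\bar\xi|\le n^{-1/2}$ with probability more than $1/2$. When this and $\mathcal A$ both hold, we have $|\xi_i|\le2n^{0.03}$ and $M_j(x)=M_j(\xi)+O(n^{-0.41})$ for $j=2,4$. Hoeffding's inequality for the variables $\xi_i^j\mathbf 1\{|\xi_i|\le2n^{0.03}\}$ gives
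\[
\Prob\big(\mathcal A,\ |M_2(x)-1|+|M_4(x)-3|>n^{-0.3}\big)\ll\exp(-\eta n^{0.16}).
\]
On the part of $\mathcal A$ where neither this event nor its analogue for $y$ occurs, $V=-1+\tO(n^{-0.3})$. Hence $\E[\mathbf 1_{\mathcal A}|e^V-e^{-1}|]\ll n^{-1/4}$. Finally,
\[
\sum x_i^3=\sum(\xi_i^3-3\xi_i)-3\bar\xi\sum(\xi_i^2-1)+2n\bar\xi^3.
\]
The last two terms are $O(1)$ in $L^1$, and $\xi_i^3-3\xi_i$ has mean $0$ and variance $6$. Since $|\gamma|\le\log^2n$, Taylor expansion gives $\E e^{-\ii\gamma S_3/6}=e^{-\gamma^2/6}+\tO(n^{-1/2})$. By \eqref{major}, both assertions hold with $R$ in place of $r$.

\textit{Step 2: the region $\Omega_n(r)\setminus\Omega_n(R)$.} Call two rows \textit{far} if $\|\theta_i-\theta_{i'}\|>\rho$, and likewise two columns. Choose a maximal matching of far rows and a maximal matching of far columns, one of which contains a pair at distance more than $R$. Let $q\ge1$ be the larger of their sizes. Each matched pair of lines supplies $n$ disjoint pairs of cells for Lemma \ref{swap}.

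If $q>n^{0.99}$, use $\lfloor n^{0.99}\rfloor$ pairs of lines and $G=\emptyset$ to get $|F_a|\le\exp(-n^{1.01}/20)$. The measure of $\Omega_n(r)$ is at most $\Pi_n(\sigma)e^{O(n\log n)}$, so these points are negligible.

If $q\le n^{0.99}$, choose sets $I$ and $J$ of $m=n-2q$ unmatched rows and columns, and let $G=I\times J$. By maximality, $\theta_I$ and $\varphi_J$ have diameter at most $\rho$. Lemma \ref{cumulant}, now with $\Delta=\tO(n^{-0.49})$, gives for every $a'$
\[
|F^G_{a'}|\le\exp\Big(-\frac s2\sum_{i\in I}(\theta_i-\bar\theta_I)^2-\frac s2\sum_{j\in J}(\varphi_j-\bar\varphi_J)^2+\tO(n^{0.04})\Big),
\]
where $s=n\sigma^2(1-\tO(q/n))$ does not depend on $a'$. Apply Lemma \ref{swap} either to the larger matching or to the pair at distance more than $R$. The better choice gives a further factor of at most $\exp(-(qn^{0.02}+n^{0.06})/32)$.

There are at most $n^{4q}$ choices of $(I,J)$. By \eqref{gauss}, the coordinates in $I$ and $J$ contribute at most $m(2\pi s)^{-(m-1)}$ to the integral. Each of the other $4q$ coordinates contributes at most $r$. The product of these factors is at most $\Pi_n(\sigma)e^{\tO(q)}$. The total is therefore at most
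\[
\Pi_n(\sigma)\sum_{q\ge1}\exp\Big(\tO(q+n^{0.04})-\frac{qn^{0.02}+n^{0.06}}{32}\Big)\le\Pi_n(\sigma)e^{-n^{0.05}}.\qedhere
\]
\end{proof}

\section{Matrices with a Prescribed Total.}
In this section $1\le C\le n^n$. The matrix $B$ has the law of $Y$ conditioned on $\sum Y_c=CN$. By Stirling's formula, uniformly in all $C\ge1$,
\begin{equation}\label{total}
\Prob\Big(\sum Y_c=CN\Big)=\binom{CN+N-1}{N-1}\frac{C^{CN}}{(1+C)^{(1+C)N}}\sim\frac1{n\sqrt{2\pi v}}.
\end{equation}
Each moment of $h_1(\zeta)$ is bounded uniformly in $C$. The third is $\gamma_C$, with $\gamma_C^2=4+1/v$, and the fourth is $9+1/v$. Thus
\[
\E h_2(\zeta)^2=\tfrac14\big(9+1/v-\gamma_C^2-1\big)=1.
\]
The cancellation of $1/v$ here is the reason that the limit in Theorem \ref{main} does not depend on $C$. Since $\sum h_1(B_c)=0$, we have $W(B)=n^{-1}\sum h_2(B_c)$. Also, $\psi(t)=\E e^{\ii t\zeta}$ satisfies
\begin{equation}\label{psi}
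1-|\psi(t)|^2=\frac{4v\sin^2(t/2)}{1+4v\sin^2(t/2)}\ge\eta\min(1,v\|t\|^2).
\end{equation}

\begin{Lemma}\label{cond}
Let $g=g_n$ be real-valued with $\E g(\zeta)=\E[g(\zeta)h_1(\zeta)]=0$ and $\E g(\zeta)^4=O(1)$. Put $s^2=\E g(\zeta)^2$. Let $A=A_n$ satisfy $\Prob(\zeta\in A)\to0$, and let $\mathcal F=\mathcal F_n$ be any family of multisets. Then
\[
\E\Big[\mathbf 1\{B^A\in\mathcal F\}\exp\Big(\frac\ii n\sum_cg(B_c)\Big)\Big]=\Prob(Y^A\in\mathcal F)\,e^{-s^2/2}+o(1).
\]
\end{Lemma}

\begin{proof}
Let $g_u=g+uh_1$ and $T_u=n^{-1}\sum g_u(Y_c)$. By Fourier inversion and \eqref{total}, the left side equals
\begin{equation}\label{inversion}
\frac{1+o(1)}{\sqrt{2\pi}}\int_{|u|\le\pi n\sqrt v}\E\big[\mathbf 1\{Y^A\in\mathcal F\}e^{\ii T_u}\big]\,du.
\end{equation}

Let $\nu$ be the law of $\zeta$ given $\zeta\notin A$. Form $Y'$ by replacing each entry of $Y$ in $A$ with a fresh sample from $\nu$. Then $Y'$ is independent of $Y^A$. For fixed $u$, the differences $g_u(Y_c)-g_u(Y'_c)$ are i.i.d., with second moment $o(1)$ by the Cauchy--Schwarz inequality. Hence $T_u$ differs by $o_P(1)$ from the centered version of $n^{-1}\sum g_u(Y'_c)$. By Lyapunov's theorem, the integrand in \eqref{inversion} is $\Prob(Y^A\in\mathcal F)e^{-(s^2+u^2)/2}+o(1)$.

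It remains to dominate the integrand. Condition on the positions and values of the entries in $A$. Except with probability $e^{-\eta N}$, at least $N/2$ entries remain, and they are i.i.d.\ with law $\nu$. Put $\chi=\int e^{\ii g_u/n}d\nu$ and $\lambda=\min(1,|u|/n)$. For an independent copy $\zeta'$ of $\zeta$, let
\[
\Theta=\frac{u(\zeta-\zeta')}{n\sqrt v},\qquad\Xi=\frac{g(\zeta)-g(\zeta')}n.
\]
Then
\[
1-|\chi|^2\ge\E\Big[2\sin^2\frac{\Theta+\Xi}2;\ \zeta,\zeta'\notin A\Big]\ge\E\Big[\sin^2\frac\Theta2;\ \zeta,\zeta'\notin A\Big]-\frac{\E\Xi^2}2.
\]
By \eqref{psi}, $\E\sin^2(\Theta/2)\ge\eta\lambda^2$. By the Cauchy--Schwarz inequality, the restriction $\zeta,\zeta'\notin A$ removes only $o(\lambda^2)$. So $1-|\chi|^2\ge\eta\lambda^2-O(1/N)$, and the integrand is $O(e^{-\eta u^2}+e^{-\eta N})$. Since $n\sqrt v\,e^{-\eta N}\to0$, dominated convergence finishes the proof.
\end{proof}

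Take $A=\emptyset$, and let $g$ run over the multiples of $h_2$ and of $h_1^3-\gamma_C-(9+1/v)h_1$. It follows that the variance $\sigma^2$ and the skewness $\gamma$ of the entries of $B$ satisfy
\begin{equation}\label{moments}
\sigma^2=v\Big(1+\frac{2W(B)}n\Big),\qquad W(B)\Longrightarrow\mathcal N(0,1),\qquad\gamma=\gamma_C+o_P(1).
\end{equation}

Call $B$ \textit{balanced} if $\max B_c\le9C\log n$ and $|\sigma^2/v-1|\le n^{-1/2}$. Call an integer array $a$ \textit{aperiodic} if $|\psi_a(t)|\le1-2\log^{-5}n$ whenever $\sqrt v\|t\|\ge\frac12\log^{-2}n$.

\begin{Lemma}\label{typical}
Let $z$ be a fixed integer array with $\sum z_c=0$ and $|z_c|\le C/n^3$.
\begin{enumerate}
\item $B$ is balanced with probability $1-o(1)$, and $\|B,B+z\|_{TV}\le1/n$.
\item $B+z$ is aperiodic with probability at least $1-\exp(-n^{3/2})$.
\item Suppose $B$ is balanced, $B+z$ is aperiodic and $0\le n-m\le\log^5n$. Then any $m^2$ entries of $B+z$ form a regular $m\times m$ array with variance $v(1+O(n^{-1/2}))$.
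\end{enumerate}
\end{Lemma}

\begin{proof}
For integers $0\le x\le CN$,
\[
\Prob(B_c\ge x)=\prod_{j=0}^{x-1}\frac{CN-j}{CN+N-1-j}\le e^{-x/(3C)}.
\]
With \eqref{moments}, this proves the first claim. The probabilities $\Prob(B_c=x)$ are non-increasing in $x$, and $\Prob(B_c=0)\le1/C$. The matrices $B$ and $B+z$ are uniform on sets of equal size. Their distance is the probability that $B+z$ has a negative entry, which is at most $\sum|z_c|/C\le1/n$.

For (2), note that $|\E\psi_{Y+z}(t)|\le|\psi(t)|$. By Hoeffding's inequality,
\[
\Prob\big(|\psi_{Y+z}(t)|>|\psi(t)|+n^{-1/5}\big)\le4\exp(-\eta n^{8/5}).
\]
By \eqref{total}, passing to $B$ costs a factor $O(Cn)$. The function $\psi_{B+z}$ is $2C$-Lipschitz, so it suffices to check a net of $O(Cn)$ points in the required range of $t$. In that range $|\psi(t)|\le1-\eta\log^{-4}n$ by \eqref{psi}. Since $\log C\le n\log n$, the union bound proves (2).

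For (3), all entries lie within $O(\sqrt v\log n)$ of each other. Adding $z$ and deleting $\tO(n)$ entries therefore multiplies the variance by $1+\tO(1/n)$. The deletion changes $\psi_{B+z}$ by $\tO(1/n)$. Both conditions of regularity follow.
\end{proof}

\section{High Frequencies.}
From now on, put $r=n^{14}/C$ and $\Pi=\Pi_n(\sqrt v)$. Write $B-C$ for the array $(B_c-C)$.

\begin{Prop}\label{high}
There is an absolute constant $K>0$ such that, for $C\le n^{-K}C_*$,
\[
\Pi^{-1}\int_{\T^{2n}\setminus\Omega_n(r)}F_{B-C}=o_P(1).
\]
\end{Prop}

The domain is empty unless $C>n^{14}/\pi$, which we assume in this section. The plan is to perturb $B$ slightly and take a second moment over the perturbation. Put
\[
\delta=n^9/C,\qquad\delta_1=4N\delta,\qquad\delta_2=9\delta_1,\qquad H=\lfloor C/n^8\rfloor.
\]
Independently of $B$ and of each other, let each $z_c$ with $c\ne(1,1)$ be a sum of $n^3$ independent uniform variables on $\{-H,\dots,H\}$. Choose $z_{11}$ so that $\sum z_c=0$. Then $|z_c|\le C/n^3$ for all $c$. The characteristic function of one uniform summand has modulus at most $1/2$ when $\|t\|\ge\pi/H$, and $\delta\ge2\pi/H$. Hence, for $w\in\T^N$,
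\begin{equation}\label{noise}
|\E e^{\ii w\cdot z}|\le2^{-n^3}\qquad\text{if }\diam w>\delta.
\end{equation}
Note that $2^{-n^3/2}=o(\Pi^2)$. By Lemma \ref{typical}(1), it suffices to prove the proposition for $a=B-C+z$ in place of $B-C$.

For $t\in\T^N$, the \textit{$\varepsilon$-clusters} of $t$ are the components of the graph that joins $c$ and $c'$ when $\|t_c-t_{c'}\|\le\varepsilon$. On each of them $t$ has diameter at most $N\varepsilon$. For a partition $\mathcal Q$ of the cells, let
\[
\mult(\mathcal Q)=N!\Big/\prod_{Q\in\mathcal Q}|Q|!.
\]
Merging blocks, or moving a cell to a largest block, does not increase $\mult$. Define $D(\mathcal Q)\in[0,2n-2]$ by requiring that the linear forms $t_c-t_{c'}$ in $(\theta,\varphi)$, with $c$ and $c'$ in a common block, have rank $2n-2-D(\mathcal Q)$ over $\mathbb R$. The value of $C_*$ comes from the next lemma.

\begin{Lemma}\label{entropy}
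If $D=D(\mathcal Q)$, then $\log\mult(\mathcal Q)\ge Dn\log n-D^2/4-O(n\log n)$.
\end{Lemma}

\begin{proof}
Let $e_i$ and $f_j$ be the images of the coordinate forms $\theta_i$ and $\varphi_j$ modulo the span of the forms above. The differences $e_i-e_{i'}$ and $f_j-f_{j'}$ together span a space of dimension $D$. Let $U$ be the span of the $e_i-e_{i'}$, and put $d_1=\dim U$ and $d_2=D-d_1$. The $e_i$ take at least $d_1+1$ values, with multiplicities $p_\alpha$, say. Modulo $U$, the $f_j$ take at least $d_2+1$ values. This splits the columns into classes, of sizes $q_\beta$, say.

After merging blocks, we may assume that $\mathcal Q$ consists of the level sets of $e_i+f_j$. Each block then lies within one class of columns. In each single column, the non-empty intersections with the blocks have sizes $(p_\alpha)$.

The function $\Lambda(x)=\log\Gamma(x+1)$ is convex and vanishes at $0$. Consider a class of $q$ columns, and let $m_{Qj}$ be the size of the intersection of a block $Q$ with column $j$. By Jensen's inequality, the blocks in this class satisfy
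\[
\sum_Q\Lambda(|Q|)\le\frac1q\sum_j\sum_Q\Lambda(qm_{Qj})=\sum_\alpha\Lambda(qp_\alpha).
\]
Thus $\prod|Q|!\le\prod_{\alpha,\beta}(p_\alpha q_\beta)!$. The sequence $(p_\alpha)$ is majorized by $(n-d_1,1,\dots,1)$, and $(q_\beta)$ by $(n-d_2,1,\dots,1)$. Convexity in each sequence gives
\[
\prod|Q|!\le\big((n-d_1)(n-d_2)\big)!\ \big((n-d_1)!\big)^{d_2}\big((n-d_2)!\big)^{d_1}.
\]
By Stirling's formula and $\log(n-d_i)\le\log n$, the logarithm of the right side is at most $(2N-Dn)\log n-N+d_1d_2+O(n\log n)$. Subtract this from $\log N!$ and use $d_1d_2\le D^2/4$.
\end{proof}

Let $\mathcal Q(\omega)$ be the partition into $4\delta$-clusters of $t=t(\omega)$. Call $\omega$ \textit{concentrated} if one cluster has more than $N-n\log^4n$ cells, and \textit{scattered} otherwise. For any measurable set $\mathcal S$, the square $|\int_{\mathcal S}F_a|^2$ is the integral over $\omega,\omega'\in\mathcal S$ of
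\begin{equation}\label{square}
\E_{\tau,\tau'}\,e^{\ii w\cdot(B-C)}e^{\ii w\cdot z},\qquad w=t\circ\tau^{-1}-t'\circ\tau'^{-1}.
\end{equation}
Here $t'=t(\omega')$, and $\tau,\tau'$ are independent uniform permutations. The vector $w$ is a rearrangement of $t\circ\varpi-t'$, where $\varpi=\tau^{-1}\tau'$ is uniform.

\begin{Lemma}\label{scattered}
Let $\mathcal S$ be the set of scattered points outside $\Omega_n(r)$. If $K$ is a large enough absolute constant and $C\le n^{-K}C_*$, then $\E|\int_{\mathcal S}F_a|^2=o(\Pi^2)$.
\end{Lemma}

\begin{proof}
Fix $\omega$. For each $\varpi$, the set of $\omega'$ with $\diam(t\circ\varpi-t')\le\delta$ has measure at most $\delta^{2n-2}$, as one sees from the first row and column. This set is empty unless
\[
\|t_{\varpi(i,j)}-t_{\varpi(i,1)}-t_{\varpi(1,j)}+t_{\varpi(1,1)}\|\le2\delta\qquad\text{for all }i,j.
\]
If two such permutations agree on the first row and column, they send each cell to the same cluster. So there are at most $N^{2n}\prod_{Q\in\mathcal Q(\omega)}|Q|!$ of them. By \eqref{noise} and \eqref{square},
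\[
\E\Big|\int_{\mathcal S}F_a\Big|^2\le2^{-n^3}+N^{2n}\delta^{2n-2}\int_{\mathcal S}\frac{d\omega}{\mult(\mathcal Q(\omega))}.
\]

If $D(\mathcal Q(\omega))=D$, then some $2n-2-D$ independent forms $t_c-t_{c'}$ are all within $\delta_1$ of $0$ at $\omega$. There are $e^{O(n\log n)}$ choices of these forms. Independent integer forms define a surjective homomorphism of tori, which preserves Haar measure. Hence the points with a given $D$ have measure at most $e^{O(n\log n)}\delta_1^{2n-2-D}$. Since $\Pi^2=C^{-(4n-4)}e^{O(n\log n)}$, we obtain
\begin{equation}\label{ratio}
\Pi^{-2}\,\E\Big|\int_{\mathcal S}F_a\Big|^2\le o(1)+e^{O(n\log n)}\max_{\omega\in\mathcal S}\frac{C^{D(\mathcal Q(\omega))}}{\mult(\mathcal Q(\omega))}.
\end{equation}

By Lemma \ref{entropy}, the logarithm of the last fraction is at most
\[
-D\Big(\frac n2-\frac D4\Big)-KD\log n+O(n\log n),
\]
and none of the implied constants depends on $K$. For $D\ge n$ this is at most $-Kn\log n+O(n\log n)$. For $\log^2n\le D\le n$ it is at most $-\frac14n\log^2n+O(n\log n)$.

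For $D<\log^2n$ we use that $\omega$ is scattered. Some union of clusters then has a size $M$ between $n\log^4n$ and $N/2$. So $\mult\ge\binom NM\ge2^{n\log^4n}$, whereas $C^D\le e^{n\log^3n}$. In all three cases \eqref{ratio} tends to $0$ if $K$ is large.
\end{proof}

At concentrated points we cannot afford to lose $e^{O(n\log n)}$. We avoid the loss by applying Proposition \ref{central} to a large sub-matrix.

\begin{Lemma}\label{concentrated}
Let $\mathcal S$ be the set of concentrated points outside $\Omega_n(r)$. If $C\le C_*$, then $\E[|\int_{\mathcal S}F_a|^2;\ B\text{ balanced}]=o(\Pi^2)$.
\end{Lemma}

\begin{proof}
Put $k=\lceil2\log^4n\rceil$ and $m=n-k$. At a concentrated point, at least $m$ rows have more than half of their cells in the large cluster. Any two such rows have cells of that cluster in a common column, so their angles differ by at most $\delta_1$. The same holds for columns.

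Choose sets $I$ and $J$ of $m$ such rows and columns by a rule that depends only on the clusters. This splits $\mathcal S$ into at most $n^{2k}$ pieces. By Minkowski's inequality, it suffices to prove the bound $2^{-n^3}+\Pi^2e^{-n/2+O(\sqrt n)}$ for one piece $\mathcal S'$, say with $I=J=[m]$.

Let $G=[m]^2$ and set $\theta_1=\varphi_1=0$. Write $\omega=(\omega_G,x)$, where $\omega_G\in\Omega_m(\delta_1)$ and $x\in\T^{2k}$ lists the remaining angles. Since $\omega\notin\Omega_n(r)$,
\begin{equation}\label{far}
\max_s\|x_s\|>r/2>2N\delta_2.
\end{equation}
Let $\bar t$ be the array obtained from $t$ by setting $\omega_G=0$. It depends only on $x$, vanishes on $G$, and differs from $t$ by at most $2\delta_1$ in each cell. Define $x'$ and $\bar t'$ from $\omega'$ in the same way, and let
\[
\mathcal E=\Big\{\max_c\big\|(\bar t\circ\tau^{-1}-\bar t'\circ\tau'^{-1})_c\big\|\le\delta_2\Big\}.
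\]
This event depends only on $x$, $x'$ and the restrictions of $\tau,\tau'$ to the cells outside $G$. The array in its definition has a zero coordinate, because $2m^2>N$. So if $\mathcal E$ fails, then $\diam w>\delta_2-8\delta_1\ge\delta$, and \eqref{noise} applies.

When $\mathcal E$ holds, we first average \eqref{square} over the placements inside $G$. We then take absolute values and integrate over $\omega_G$ and $\omega'_G$. For each value of $B$, this gives
\begin{equation}\label{split}
\E_z\Big|\int_{\mathcal S'}F_a\Big|^2\le2^{-n^3}+\E_z[\Psi^2]\iint\Prob(\mathcal E)\,dx\,dx',\qquad\Psi=\max_{a'}\int_{\Omega_m(\delta_1)}|F_{a'}|.
\end{equation}
Here $x$ is subject to \eqref{far}, and $a'$ ranges over the $m\times m$ arrays made from entries of $a$.

We always have $\Psi\le\delta_1^{2m-2}\le e^{O(n\log n)}\Pi C^{2k}$. If $B$ is balanced and $B+z$ is aperiodic, Lemma \ref{typical}(3) and Proposition \ref{central} give $\Psi\le e^{O(\sqrt n)}\Pi C^{2k}$. By Lemma \ref{typical}(2),
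\begin{equation}\label{Psi}
\E[\Psi^2;\ B\text{ balanced}]\le e^{O(\sqrt n)}\Pi^2C^{4k}.
\end{equation}

It remains to bound the double integral. Fix $x$. If $\mathcal E$ can occur, then each $x'_s$ is within $\delta_2$ of a value of $\bar t$. This confines $x'$ to a set of measure at most $(N\delta_2)^{2k}$.

Let $\mathcal Q$ be the partition into $2\delta_2$-clusters of $\bar t$. Any two permutations $\varpi$ with $\max_c\|\bar t_{\varpi(c)}-\bar t'_c\|\le\delta_2$ send each cell to the same cluster. Thus $\Prob(\mathcal E)\le1/\mult(\mathcal Q)$. Let $\ell$ be the number of clusters, other than the one containing $G$, on which $\bar t$ takes one of the values $x_s$. By \eqref{far}, $\ell\ge1$. Each of these clusters has at least $m$ cells. Moving all but $m$ cells of each of them, and all other cells, to the cluster of $G$ gives
\[
\mult(\mathcal Q)\ge\frac{N!}{(m!)^\ell(N-\ell m)!}\ge\frac{(N/2)^{\ell m}}{(n/2)^{\ell m}}=n^{\ell m}.
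\]

Apart from $\ell$ representatives, each $x_s$ lies within $2N\delta_2$ of a representative or of $0$. The points $x$ with a given $\ell$ therefore have measure at most $(2k+1)^{2k}(2N\delta_2)^{2k-\ell}$. Since $Cn^{-m}\le n^ke^{-n/2}$,
\[
\iint\Prob(\mathcal E)\,dx\,dx'\le e^{O(k\log n)}C^{-4k}\sum_{\ell=1}^{2k}(Cn^{-m})^\ell\le C^{-4k}e^{-n/2+O(k\log n)}.
\]
Together with \eqref{split} and \eqref{Psi}, this is the required bound.
\end{proof}

Proposition \ref{high} now follows from Lemmas \ref{typical}(1), \ref{scattered} and \ref{concentrated} by Markov's inequality.

\section{Proof of Theorem \ref{main}.}
We need the following case of the enumeration theorem of Canfield and McKay. It places no upper bound on $C$.

\begin{Th}[{\cite[Theorem 1]{CM}}]
For any positive integers $C=C(n)$,
\[
\#\mathscr M(Cn,n)=\frac{\big(C^{-C}(1+C)^{1+C}\big)^N}{(2\pi v)^{n-1/2}\,n^{n-1}}\exp\Big(\frac13-\frac1{6v}+o(1)\Big).
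\]
\end{Th}

Together with \eqref{total}, it gives
\begin{equation}\label{mean}
\Prob\big(B\in\mathscr M(Cn,n)\big)\sim\Pi\,e^{1/3-1/(6v)}.
\end{equation}
Let $p(B)$ be the fraction of the $N!$ permutations $\tau$ for which $B\circ\tau\in\mathscr M(Cn,n)$. The table $X$ has the law of $B$ conditioned to lie in $\mathscr M(Cn,n)$. Given $\langle B\rangle$, the matrix $B$ is a uniform arrangement of its entries. By Bayes' rule,
\begin{equation}\label{bayes}
L(\langle B\rangle)=\frac{p(B)}{\Prob(B\in\mathscr M(Cn,n))},\qquad p(B)=\int_{\T^{2n}}F_{B-C}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $C\le n^{-K}C_*$, and write $W=W(B)$ and $L=L(\langle B\rangle)$. By Lemma \ref{typical} with $z=0$, the array $B-C$ is regular and $1\le\sigma r\le n^{15}$ with probability $1-o(1)$. Propositions \ref{central} and \ref{high}, together with \eqref{moments}, give
\[
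\frac{p(B)}\Pi=\Big(1+\frac{2W}n\Big)^{-(n-1)}e^{-1-\gamma_C^2/6}+o_P(1)=e^{-2W-5/3-1/(6v)}+o_P(1).
\]
By \eqref{mean} and \eqref{bayes}, $L=e^{-2W-2}+o_P(1)$.

Let $\xi\sim\mathcal N(0,1)$. Then $L\Longrightarrow e^{-2\xi-2}$ and $\E L=1=\E e^{-2\xi-2}$. Since $L\ge0$, it follows that
\begin{equation}\label{ui}
L\text{ is uniformly integrable.}
\end{equation}
Hence events that are rare for $\langle B\rangle$ are rare for $\langle X\rangle$. The converse holds because the limit of $L$ is positive almost surely. By \eqref{ui}, the law of $W(X)$ converges to the law of $\xi$ weighted by $e^{-2\xi-2}$, which is $\mathcal N(-2,1)$. Finally,
\[
\|\langle X\rangle,\langle B\rangle\|_{TV}=\E(1-L)_+\to\E\big[1-e^{-2\xi-2};\ \xi>-1\big]=\Phi(1)-\Phi(-1).
\]

Suppose now that $C\ge C_*$. Merging two equal entries into one shows that, for $c\ne c'$,
\[
\Prob(B_c=B_{c'})\le\binom{CN+N-2}{N-2}\Big/\binom{CN+N-1}{N-1}\le\frac1C.
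\]
If the entries are distinct and $p(B)>0$, then permuting rows and columns gives $N!\,p(B)\ge(n!)^2$. By Markov's inequality and \eqref{mean},
\[
\Prob(p(B)>0)\ll\frac{N^2}C+\frac{N!\,\Pi}{(n!)^2}.
\]
The logarithm of the last term is at most
\[
2n^2\log n-n^2-3n\log n-(2n-2)\log C+O(n)\le-n\log n+O(n).
\]
So $\Prob(p(B)>0)\to0$, while $p(X)>0$ always.
\end{proof}

\section{Entry Statistics and Largest Entries.}
Both remaining theorems follow by weighting Lemma \ref{cond} with $L$.

\begin{proof}[Proof of Theorem \ref{clt}]
Let $g=f-\E f(\zeta)-f_1h_1$ and $T(a)=n^{-1}\sum g(a_c)$. Since $\sum h_1(X_c)=0$, the statistic in the theorem is $T(X)$. Apply Lemma \ref{cond} with $A=\emptyset$ to the linear combinations of $g$ and $h_2$. It shows that $(T(B),W(B))$ converges to a centered Gaussian pair $(T_\infty,\xi)$ with
\[
\Var T_\infty=\Var f(\zeta)-f_1^2,\qquad\Var\xi=1,\qquad\E[T_\infty\xi]=f_2.
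\]
By Theorem \ref{main} and \eqref{ui}, for every real $s$,
\[
\E e^{\ii sT(X)}=\E\big[e^{\ii sT(B)}L\big]\to\E e^{\ii sT_\infty-2\xi-2}=\exp\Big(-2\ii sf_2-\frac{s^2}2\Var T_\infty\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{max}]
Let $\mathcal F=\mathcal F_n$ be arbitrary, and pass to a subsequence along which $\Prob(Y^A\in\mathcal F)\to q$. Apply Lemma \ref{cond} to the multiples of $h_2$. By L\'evy's continuity theorem, the measures $\Prob(B^A\in\mathcal F,\ W(B)\in\cdot\,)$ converge weakly to $q$ times $\mathcal N(0,1)$. By Theorem \ref{main} and \eqref{ui},
\[
\Prob(X^A\in\mathcal F)=\E[L;\ B^A\in\mathcal F]\to q\,\E e^{-2\xi-2}=q.
\]
Since $\mathcal F_n$ was arbitrary, $\|X^A,Y^A\|_{TV}\to0$.

Now let $k=o(N)$ and $\varrho=C/(1+C)\ge1/2$. Let $x$ be the largest integer with $N\varrho^x\ge2k+n$, and take $A=\{x,x+1,\dots\}$. Then $\Prob(\zeta\in A)=\varrho^x<2(2k+n)/N\to0$. By Chebyshev's inequality, $Y^A$ has at least $k$ elements with probability $1-o(1)$. By the first part, so does $X^A$. On these events the two multisets determine the $k$ largest entries, which proves the second assertion.

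For the last assertion, take $k=1$ and note that $\Prob(\max Y_c\le x)=(1-\varrho^{x+1})^N$. This differs from $\exp(-N\varrho^{x+1})$ by $o(1)$, uniformly in $x\ge0$.
\end{proof}

\end{document}
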